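# Two Clients Beat One Node: The Exact Price of Pooling in Heterogeneity-aware Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much accuracy is lost when convex losses are pooled into one training objective. Consider $m$ independent losses with gradient variance at most $\zeta^2$, and models in a ball of radius $D$. We call an algorithm *pooled* if it reaches the data only through the empirical risk. It may evaluate or differentiate this function, minimize it exactly with arbitrary regularizers, and sample from its Gibbs distributions.

In high dimension, the best excess risk of pooled algorithms is $\Theta(\sqrt{\zeta G}\,D/\sqrt m)$ for $G$-Lipschitz losses and $\Theta\big(\zeta D/\sqrt m+(L\zeta^2D^4/m^2)^{1/3}\big)$ for $L$-smooth losses. This holds even with exponentially many oracle calls. If the same data are split between two clients, one FedProx step on each attains the statistically optimal $\mathcal O(\zeta D/\sqrt m)$ once $m\ge 2G/\zeta$. A parameter-free variant loses only a factor $\sqrt{\log m}$. For smooth losses, one pass of accelerated SGD can have error of order $m^{-1/2}$ on a class where every pooled algorithm has error of order at least $m^{-1/6}$.

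## 1 Introduction

Federated Learning (FL) keeps one training objective per client, whereas single-node training merges all data into one empirical risk. The merged objective is normally treated as the ideal that an FL algorithm should imitate. We ask whether keeping the objectives separate can give an advantage that no amount of tuning or computation on the merged objective recovers.

The question arises from FedProxLoD (Anonymous), a parameter-free version of FedProx (Li et al., 2020). For $G$-Lipschitz losses with heterogeneity $\zeta$, its stated optimization error after $T$ rounds is $\widetilde{\mathcal O}(\sqrt{\zeta G}D/\sqrt T)$. The single-node methods DoG (Ivgi et al., 2023) and DoWG (Khaled et al., 2023) give $\widetilde{\mathcal O}(GD/\sqrt T)$, and that paper reads the difference as a benefit of having several clients. However, this compares exact local solves with single gradient steps. A single node closes the gap by running longer. An advantage that survives unlimited computation must concern the loss on new data.

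For single-node learning, several weaknesses of the empirical risk are known. Its minimizers can overfit (Shalev-Shwartz et al., 2009; Feldman, 2016), and so can gradient descent (Amir et al., 2021b; Livni, 2024; Schliserman et al., 2025). In high dimension, full-batch first-order methods need $\Omega(\epsilon^{-4})$ iterations to reach excess risk $\epsilon$ (Amir et al., 2021a). Jiang & Pananjady (2026) study instance-wise improvements over empirical risk minimization (ERM).

These results concern particular algorithms or running time. When only $G$ is specified, regularized ERM is statistically optimal (Bousquet & Elisseeff, 2002; Shalev-Shwartz et al., 2009). Under a variance bound, it matches the guarantee of SGD (Liu & Tong, 2024). Sekhari et al. (2021) separate SGD from every regularizer, but their individual losses are non-convex. To our knowledge, no such separation in sample complexity was known for convex losses.

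Table 1: Samples needed for expected excess risk $\epsilon$, with $s=\zeta D/\epsilon\ge1$ and $\zeta\le G$.

| Algorithms | Access to data | $G$-Lipschitz | $L$-smooth |
|---|---|---|---|
| Accelerated SGD (Lan, 2012) | single samples | $\mathcal O(G^2D^2/\epsilon^2)$ | $\mathcal O(s^2+\sqrt{LD^2/\epsilon})$ |
| Regularized ERM (Liu & Tong, 2024) | pooled | $\mathcal O(G^2D^2/\epsilon^2)$ | $\mathcal O(s^2+LD^2/\epsilon)$ |
| **Best pooled algorithm** (this work) | pooled | $\Theta(\zeta GD^2/\epsilon^2)$ | $\Theta(s^2+s\sqrt{LD^2/\epsilon})$ |
| **Algorithm 1** (this work) | two clients | $\mathcal O(s^2+s(GD/\epsilon)^{1/3})$ | $\mathcal O(s^2+s(LD^2/\epsilon)^{1/6})$ |

We show that a separation appears as soon as rates are required to be heterogeneity-aware. The contributions are the following.

**Sharper rates for one and several clients (in Section 4).** We improve the sample complexity of regularized ERM to the third row of Table 1. A second proximal step on separate data removes $G$ from the leading term. A variant with four clients needs neither $\zeta$ nor $G$.

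**A matching lower bound for all pooled algorithms (in Section 5).** This is the main result. No adaptive sequence of derivative evaluations, exact regularized minimizations and Gibbs samples improves on regularized ERM by more than a constant. The hard losses are convex, and the dimension is polynomial. For small $\epsilon$, pooling therefore multiplies the sample complexity of Lipschitz learning by $\Theta(G/\zeta)$.

## 2 Setups

The goal is to minimize $f(\mathbf x)=\mathbb E_\xi\,\ell(\mathbf x;\xi)$ over $\mathcal X=\{\mathbf x\in\mathbb R^d:\|\mathbf x\|\le D\}$. Let $\mathbf x^*$ be a minimizer. The *excess risk* of $\mathbf x\in\mathcal X$ is $f(\mathbf x)-f(\mathbf x^*)$.

There are $m=nb$ independent samples, and each of $n$ clients holds $b$ of them. The local loss $f_i$ is the average of $\ell(\cdot;\xi)$ over the samples of client $i$. The pooled loss is $F=\frac1n\sum_if_i$. All losses, subgradient selections and algorithms are assumed measurable.

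**Assumption 1** (Convex). *Each $\ell(\cdot;\xi):\mathbb R^d\to\mathbb R$ is convex, and $\ell(\mathbf x;\xi)$ is integrable for each $\mathbf x$.*

**Assumption 2** ($\zeta$-bounded heterogeneity). *There are subgradients $\mathbf g(\mathbf x;\xi)\in\partial\ell(\mathbf x;\xi)$, with mean $\bar{\mathbf g}(\mathbf x)$, such that $\mathbb E\|\mathbf g(\mathbf x;\xi)-\bar{\mathbf g}(\mathbf x)\|^2\le\zeta^2$ for every $\mathbf x$. Here $\zeta>0$.*

**Assumption 3** (Regularity). *Either $f$ is $G$-Lipschitz with $G\ge\zeta$, and we put $\psi(r)=Gr$; or $\nabla f$ is $L$-Lipschitz with $L>0$, and we put $\psi(r)=Lr^2/2$.*

**Remark 1.** If each sample is a client drawn from a population, Assumption 2 is the $(\zeta,1)$-bounded gradient dissimilarity of Karimireddy et al. (2020). FedProxLoD assumes more: a bound on every pair of gradients, and a common minimizer. We use neither condition.

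## 3 Preliminaries

Section 3.1 defines pooled algorithms. Section 3.2 recalls the FedProx update and the statistical limit for unrestricted algorithms.

### 3.1 Pooled algorithms: learning from the empirical risk

**Definition 1.** A *pooled algorithm* is a randomized procedure that knows $d,m,D,\zeta$ and $\psi$. It makes adaptively chosen calls of the following types and outputs a point of $\mathcal X$.

- **Evaluate.** Given $\mathbf x\in\mathbb R^d$, receive $F(\mathbf x)$, $\partial F(\mathbf x)$, and any higher derivatives that exist at $\mathbf x$.
- **Minimize.** Given a proper lower semicontinuous $R:\mathbb R^d\to\mathbb R\cup\{\infty\}$ with $R(\mathbf x)/\|\mathbf x\|\to\infty$ as $\|\mathbf x\|\to\infty$, receive the lexicographically first minimizer of $F+R$. The regularizer $R$ need not be convex.
- **Sample.** Given $\beta>0$ and a probability measure $\pi$ with all exponential moments finite, receive a draw from the distribution proportional to $e^{-\beta F}d\pi$.

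This covers full-gradient DoG and DoWG, Newton and cutting-plane methods, ERM over $\mathcal X$ with any such regularizer, and Gibbs posteriors. It also covers a server that receives only the averaged loss and gradient of a fixed set of clients.

### 3.2 FedProx and the statistical limit

The local FedProx update with center $\mathbf c\in\mathcal X$ and proximal weight $\mu>0$ is

$$\operatorname{prox}_i(\mathbf c;\mu)=\arg\min_{\mathbf x\in\mathcal X}\Big(f_i(\mathbf x)+\frac\mu2\|\mathbf x-\mathbf c\|^2\Big).\tag{1}$$

For $n=1$, this is regularized ERM and takes one Minimize call. The following bound is classical; Appendix A includes a proof.

**Lemma 1.** *Every algorithm that sees all $m$ losses has expected excess risk at least $\zeta D/\sqrt{8m}$ on some problem satisfying Assumptions 1–3.*

## 4 Proposed Algorithms

We give a tuned algorithm for any number of clients, followed by a parameter-free one. The proofs are in Appendix A.

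**Main idea.** The analysis of FedProxLoD bounds the disagreement between local models by $\zeta/\mu$ and then pays for it at slope $G$ (its Lemmas 10 and 11). We prove a statistical counterpart under Assumption 2. The output of (1) lies within $\zeta/(b\mu)$ of a point whose risk is controlled without $G$ or $L$. That point is obtained by averaging over a single sample.

**Lemma 2.** *Let Assumptions 1–3 hold and fix $\mathbf c,\mathbf u\in\mathcal X$. Let client $i$ hold $\xi_1,\dots,\xi_b$, and put*

$$\mathbf p=\operatorname{prox}_i(\mathbf c;\mu),\qquad \mathbf y=\mathbb E[\mathbf p\mid\xi_2,\dots,\xi_b],\qquad r=\frac{\zeta}{b\mu}.$$

*Then*

$$\mathbb E\|\mathbf p-\mathbf y\|^2\le r^2,\qquad \mathbb Ef(\mathbf y)\le f(\mathbf u)+\frac\mu2\|\mathbf u-\mathbf c\|^2+\zeta r,\qquad \mathbb Ef(\mathbf p)\le\mathbb Ef(\mathbf y)+\psi(r).$$

**Algorithm construction.** The point $\mathbf y$ cannot be computed from the data. It can, however, serve as the comparator $\mathbf u$ for the next client. Since it is close to $\mathbf p$, that client can afford a much larger weight. Increasing the regularization on fresh data is an established device (Allen-Zhu, 2018; Foster et al., 2019; Feldman et al., 2020).

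---

**Algorithm 1** Sequential FedProx with parameter $\theta\in(0,1]$

1. Set $\mathbf x^{(0)}=\mathbf 0$.
2. For $i=1,\dots,n$, put $r_i=2^{-i}\theta^{2^i-1}D$ and $\mu_i=\zeta/(br_i)$. Client $i$ computes $\mathbf x^{(i)}=\operatorname{prox}_i(\mathbf x^{(i-1)};\mu_i)$.
3. Output $\mathbf x^{(n)}$.

---

To remove $\zeta$ and $\theta$, we borrow from FedProxLoD the idea of setting the weight from a loss difference and a distance. We combine it with ordinary hold-out validation.

---

**Algorithm 2** Parameter-free version with four clients

1. Client 1 computes $\Delta=f_1(\mathbf 0)-\min_{\mathcal X}f_1$. Put $J=\lceil2\log_2b\rceil$.
2. If $\Delta>0$, then for each $\mu=2^{-k}\Delta/D^2$ with $0\le k\le J$, clients 2 and 3 compute the candidate $\operatorname{prox}_3(\operatorname{prox}_2(\mathbf 0;\mu);b\mu)$.
3. Client 4 outputs a minimizer $\widehat{\mathbf x}$ of $f_4$ among the candidates and $\mathbf 0$.

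---

**Convergence analysis.** Applying Lemma 2 once per client gives the following rates.

**Theorem 1** (Rates of Algorithm 1). *Under Assumptions 1–3, with $\theta$ given by (5) in Appendix A,*

$$[\textbf{Lipschitz}]\qquad \mathbb Ef(\mathbf x^{(n)})-f(\mathbf x^*)\le\frac{3\zeta D}{\sqrt b}+3GD\Big(\frac{\zeta}{Gb}\Big)^{1-2^{-n}},$$

$$[\textbf{Smooth}]\qquad \mathbb Ef(\mathbf x^{(n)})-f(\mathbf x^*)\le\frac{3\zeta D}{\sqrt b}+3LD^2\Big(\frac{\zeta}{LDb}\Big)^{1-\frac1{2^{n+1}-1}}.$$

**Theorem 2** (Rate of Algorithm 2). *Under Assumptions 1–3, in the Lipschitz case with $b\ge G/\zeta$,*

$$\mathbb Ef(\widehat{\mathbf x})-f(\mathbf x^*)\le\big(7+2\sqrt{J+1}\big)\frac{\zeta D}{\sqrt b}.$$

For $n=1$, Theorem 1 improves the bounds of Liu & Tong (2024) in Table 1. The second client improves the rate further. The next section shows that this further gain is out of reach for every pooled algorithm.

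## 5 Lower Bound for Pooled Algorithms

Let $\kappa=G/\zeta$ in the Lipschitz case and $\kappa=LD/\zeta$ in the smooth case.

**Theorem 3** (Price of pooling). *Fix $m\ge1$ and the parameters in Assumptions 2 and 3. There are $d_0$ and $\gamma>0$, with $d_0$ and $1/\gamma$ polynomial in $m$ and $\kappa+1/\kappa$, such that the following holds for all $d\ge d_0$.*

*For every pooled algorithm making at most $e^{\gamma d}$ calls, there is a problem satisfying Assumptions 1–3 on which, with probability at least $0.9$, the output has excess risk at least*

$$[\textbf{Lipschitz}]\quad\frac1{130}\,\frac{\sqrt{\zeta G}\,D}{\sqrt m},\qquad\qquad[\textbf{Smooth}]\quad\frac1{300}\Big(\frac{L\zeta^2D^4}{m^2}\Big)^{1/3}.$$

*Every individual loss in this problem is $G$-Lipschitz or $L$-smooth, respectively.*

**Main idea.** The pooled gradient shows the useful direction only when mixed with a fingerprint of the sample. A constraint shared by all losses limits how much of this fingerprint the model may carry. The constraint can be relaxed by moving along one further direction, indexed by the entire sample. No loss inside the sample penalizes that direction, but every loss outside it does.

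There are other constraints that would let the learner separate the fingerprint from the useful direction. We arrange that they are inactive at every point a pooled algorithm can find. The proof is in Appendix B.

**Corollary 1.** *In the dimensions and with the call budgets of Theorem 3, the following hold.*

1. *The minimax expected excess risk of pooled algorithms is*
$$\Theta\Big(\frac{\sqrt{\zeta G}\,D}{\sqrt m}\Big)\ \ \text{(Lipschitz)},\qquad \Theta\Big(\frac{\zeta D}{\sqrt m}+\Big(\frac{L\zeta^2D^4}{m^2}\Big)^{1/3}\Big)\ \ \text{(smooth)}.$$
*One regularized minimization attains it.*
2. *In the Lipschitz case with even $m\ge2G/\zeta$, two clients attain $9\zeta D/\sqrt m$. This is optimal up to a constant among all algorithms. Every pooled algorithm is worse by a factor $\Omega(\sqrt{G/\zeta})$ in the worst case.*
3. *In the smooth case with $L=\zeta m^{3/2}/D$, one pass of accelerated SGD attains $\mathcal O(\zeta Dm^{-1/2})$. Every pooled algorithm has worst-case error $\Omega(\zeta Dm^{-1/6})$.*

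*Proof.* Parts 1 and 2 combine Theorem 3 and Lemma 1 with Theorem 1 for $n=1$ and $n=2$, respectively. Part 3 combines Theorem 3 with the following result of Lan (2012). For a convex $L$-smooth $f$ on $\mathcal X$ and unbiased gradients of variance at most $\zeta^2$, $m$ steps of accelerated stochastic approximation have expected error $\mathcal O(LD^2/m^2+\zeta D/\sqrt m)$. $\square$

## 6 Conclusion

The geometric mean $\sqrt{\zeta G}$ enters the analysis of FedProxLoD as an upper bound on optimization error. We showed that it is also the exact statistical constant for learning from a pooled empirical risk. Two separate local losses replace it by $\zeta$ once $m\ge2G/\zeta$. Thus, even for convex losses, keeping the data separate has a statistical benefit that no choice of regularizer, prior or full-batch optimizer reproduces.

## A Convergence Analysis for Proposed Algorithms

### A.1 Proof of Lemma 1

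Let $\ell(\mathbf x;\xi)=\pm\xi x_1$, with one unknown sign common to all samples. Let $\xi=\zeta\sqrt{2m}$ with probability $1/(2m)$, and $\xi=0$ otherwise. Then $f(\mathbf x)=\pm\zeta x_1/\sqrt{2m}$, and Assumptions 1–3 hold.

With probability at least $1/2$, all $m$ losses vanish. On this event the output does not depend on the sign, and its excess risk averaged over the two signs is $\zeta D/\sqrt{2m}$. $\square$

### A.2 Proof of Lemma 2

All expectations are finite. Indeed, on $\mathcal X$ a convex function is bounded in absolute value by a constant times the sum of its absolute values at finitely many fixed points.

Condition on $\xi_2,\dots,\xi_b$, and write $\mathbb E_1$ for expectation over $\xi_1$. Then $\mathbf y=\mathbb E_1\mathbf p$ is a fixed point of $\mathcal X$. Put $V=\mathbb E_1\|\mathbf p-\mathbf y\|^2$. Convexity, $\mathbb E_1(\mathbf p-\mathbf y)=\mathbf 0$, and Cauchy–Schwarz give

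$$\mathbb E_1\ell(\mathbf p;\xi_1)\ge f(\mathbf y)+\mathbb E_1\langle\mathbf g(\mathbf y;\xi_1)-\bar{\mathbf g}(\mathbf y),\mathbf p-\mathbf y\rangle\ge f(\mathbf y)-\zeta\sqrt V.\tag{2}$$

The function $W(\mathbf x)=\frac1b\sum_{j\ge2}\ell(\mathbf x;\xi_j)+\frac\mu2\|\mathbf x-\mathbf c\|^2$ is $\mu$-strongly convex and does not depend on $\xi_1$. Hence $\mathbb E_1W(\mathbf p)\ge W(\mathbf y)+\frac\mu2V$. Optimality of $\mathbf p$ gives

$$\tfrac1b\ell(\mathbf p;\xi_1)+W(\mathbf p)+\tfrac\mu2\|\mathbf y-\mathbf p\|^2\le\tfrac1b\ell(\mathbf y;\xi_1)+W(\mathbf y).$$

Taking $\mathbb E_1$ and using (2), we get $\mu V\le\zeta\sqrt V/b$. Thus $V\le r^2$, which proves the first claim.

Since $\mathbf p$ is symmetric in the samples,

$$\mathbb E\ell(\mathbf p;\xi_1)=\mathbb Ef_i(\mathbf p)\le f(\mathbf u)+\frac\mu2\|\mathbf u-\mathbf c\|^2.\tag{3}$$

Together with (2), this proves the second claim.

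In the Lipschitz case, the third claim follows from $\mathbb E\|\mathbf p-\mathbf y\|\le r$. In the smooth case, use

$$f(\mathbf p)\le f(\mathbf y)+\langle\nabla f(\mathbf y),\mathbf p-\mathbf y\rangle+\tfrac L2\|\mathbf p-\mathbf y\|^2,$$

where the linear term has mean zero. $\square$

### A.3 Proof of Theorem 1

First allow arbitrary fixed weights $\mu_i$, with $r_i=\zeta/(b\mu_i)$ and $r_0=D$. Set $\mathbf y^{(0)}=\mathbf x^*$. Conditionally on the earlier clients' data, apply Lemma 2 to client $i$ with $\mathbf c=\mathbf x^{(i-1)}$ and $\mathbf u=\mathbf y^{(i-1)}$. Call the resulting point $\mathbf y^{(i)}$.

We have $\mathbb E\|\mathbf x^{(i)}-\mathbf y^{(i)}\|^2\le r_i^2$ for every $i\ge0$. Summing over the clients gives

$$\mathbb Ef(\mathbf x^{(n)})-f(\mathbf x^*)\le\sum_{i=1}^n\Big(\frac{\mu_i}2r_{i-1}^2+\zeta r_i\Big)+\psi(r_n).\tag{4}$$

In Algorithm 1, $r_{i-1}^2/r_i=4\cdot2^{-i}D/\theta$ and $r_i\le2^{-i}\theta D$. The right side of (4) is therefore at most

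$$\frac{2\zeta D}{b\theta}+\zeta D\theta+\psi(\theta^{2^n-1}D).$$

Choose

$$\theta=\min\{b^{-1/2},\theta_0\},\qquad\theta_0=\begin{cases}(\zeta/(Gb))^{2^{-n}}&\text{(Lipschitz)},\\(\zeta/(LDb))^{1/(2^{n+1}-1)}&\text{(smooth)}.\end{cases}\tag{5}$$

In both cases $\psi(\theta_0^{2^n-1}D)\le\zeta D/(b\theta_0)$. Since $1/\theta\le\sqrt b+1/\theta_0$, the error is at most $3\zeta D/\sqrt b+3\zeta D/(b\theta_0)$. This is the stated bound. $\square$

### A.4 Proof of Theorem 2

Put $\epsilon=\zeta D/\sqrt b$ and $e_i(\mathbf x)=(f_i-f)(\mathbf x)-(f_i-f)(\mathbf 0)$. We have

$$\ell(\mathbf x;\xi)-\ell(\mathbf 0;\xi)=\int_0^1\langle\mathbf g(t\mathbf x;\xi),\mathbf x\rangle\,dt.$$

Assumption 2 and Jensen's inequality then give $\mathbb Ee_i(\mathbf x)^2\le\epsilon^2$ for each fixed $\mathbf x\in\mathcal X$. Convexity also gives

$$\mathbb E\Delta\le D(G+\zeta/\sqrt b)\le2b\zeta D.$$

Condition on client 1. Consider the candidate with weights $(\mu,b\mu)$, and put $\lambda=\mu D^2$. By (4) and $G\le b\zeta$, its expected excess risk is at most

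$$\frac{\mu D^2}2+\frac{\zeta^2}{b\mu}+\frac{\zeta^2}{2b\mu}+\frac{\zeta^2}{b^2\mu}+\frac{G\zeta}{b^2\mu}\le\frac\lambda2+\frac{7\epsilon^2}{2\lambda}.$$

We distinguish two cases.

(i) If $\Delta\ge\epsilon$, the smallest grid value $\lambda\ge\epsilon$ satisfies $\lambda\le2\epsilon+\Delta/b^2$. Its candidate has expected excess risk at most $4.5\epsilon+\Delta/(2b^2)$.

(ii) If $\Delta<\epsilon$, the origin has excess risk at most $\epsilon+|e_1(\mathbf x^*)|$.

Averaging over client 1, the best available point has expected excess risk at most $4.5\epsilon+\epsilon+\epsilon\le7\epsilon$.

Selection by client 4 adds at most $2\max|e_4(\mathbf x)|$, where the maximum is over at most $J+1$ candidates. These candidates are independent of client 4, so this term has expectation at most $2\sqrt{J+1}\,\epsilon$. $\square$

## B Proof of Theorem 3

**Proof sketch.** We draw the problem at random and check that it satisfies the assumptions (Lemma 3). We then define a minorant $F^\circ\le F$ that depends on only two vectors. The two functions agree near every point found from those vectors (Lemma 4), and every such point has large excess risk (Lemma 5).

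Several ingredients have precedents. Directions that the sample fails to penalize appear in Shalev-Shwartz et al. (2009) and Feldman (2016). Livni (2024) and Schliserman et al. (2025) encode the sample in the iterate. Hiding random directions from an oracle is standard; see Woodworth & Srebro (2016).

### B.1 Construction

By rescaling, assume $D=1$. Define $a,\rho>0$ by

$$a=\tfrac12\psi(\rho/20),\qquad am\rho=\zeta/4.\tag{6}$$

Solving these equations gives

$$[\textbf{Lipschitz}]\ \ a^2=\frac{\zeta G}{160m},\ \ \rho^2=\frac{10}{\kappa m};\qquad[\textbf{Smooth}]\ \ a^3=\frac{L\zeta^2}{25600m^2},\ \ \rho^3=\frac{400}{\kappa m}.$$

It therefore suffices to prove an excess risk of $a/10$. Put

$$\tau=0.6\,m\rho,\qquad\eta=\frac{\rho}{100m},\qquad N=\big\lceil\max\{50m^2,(110m\rho)^2,4dm\kappa^2\}\big\rceil.$$

The letter $S$ ranges over the $m$-element subsets of $[N]$. Draw independent vectors $\mathbf v_0,\mathbf v_1,\dots,\mathbf v_N$ and $(\mathbf w_S)_S$ from $\mathcal N(\mathbf 0,I_d/d)$, and put

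$$\mathbf c_S=\sum_{k\in S}\mathbf v_k-\mathbf w_S.$$

For $j\in[N]$, define the convex set

$$\mathcal K_j=\Big\{\mathbf x:\ \|\mathbf x\|\le1,\quad\langle\mathbf c_S,\mathbf x\rangle\le\tau\ \text{ for all }S,\quad\langle\mathbf w_S,\mathbf x\rangle\le2\eta\ \text{ for all }S\not\ni j\Big\},$$

and let $\mathcal K=\bigcap_j\mathcal K_j$. A sample is a uniform index $j\in[N]$, with loss

$$\ell(\mathbf x;j)=-a\langle\mathbf v_0+m\rho\,\mathbf v_j,\mathbf x\rangle+\tfrac12\psi\big(\operatorname{dist}(\mathbf x,\mathcal K_j)\big).\tag{7}$$

Put $\bar{\mathbf v}=\frac1N\sum_{j=1}^N\mathbf v_j$ and $\mathbf x^\circ=\mathbf v_0/\|\mathbf v_0\|$. Let $\mathcal E$ be the event that both of the following hold:

- The vectors $\mathbf v_0$, $\mathbf v_j$, $\mathbf w_S$ and $\sqrt N\bar{\mathbf v}$ all have norm in $[0.9,1.1]$.
- $|\langle\mathbf v_j,\mathbf x^\circ\rangle|\le\eta$ and $|\langle\mathbf w_S,\mathbf x^\circ\rangle|\le\eta$ for all $j\in[N]$ and all $S$.

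This event depends only on the problem, not on the sample.

**Lemma 3.** *On $\mathcal E$, the losses (7) satisfy Assumptions 1–3. Each is $G$-Lipschitz or $L$-smooth, respectively.*

*Proof.* The losses are convex because $\psi$ is convex and nondecreasing. In the Lipschitz case, $a\le G/12$, so their Lipschitz constant is at most $1.1(a+\zeta/4)+G/2\le G$.

Let $P_j$ and $P$ be the projections onto $\mathcal K_j$ and $\mathcal K$. In the smooth case, the penalty in (7) has gradient $\frac L2(\mathbf x-P_j\mathbf x)$, which is $L/2$-Lipschitz. In the Lipschitz case, select the subgradient $\frac G2(\mathbf x-P_j\mathbf x)/\|\mathbf x-P_j\mathbf x\|$, interpreted as zero on $\mathcal K_j$.

Fix $\mathbf x$. We claim that $P_j\mathbf x=P\mathbf x$ for all but at most $dm$ indices $j$. The argument counts supporting constraints, as in Calafiore & Campi (2005).

The origin satisfies all constraints of $\mathcal K$ strictly. By the Karush–Kuhn–Tucker conditions and Carathéodory's theorem for cones, $\mathbf x-P\mathbf x$ is a nonnegative combination of the normals of at most $d$ constraints active at $P\mathbf x$. Each constraint of $\mathcal K$ is absent from at most $m$ of the sets $\mathcal K_j$. If $\mathcal K_j$ retains all the chosen constraints, then $\mathbf x-P\mathbf x$ is normal to $\mathcal K_j$ at $P\mathbf x\in\mathcal K_j$. Hence $P_j\mathbf x=P\mathbf x$, proving the claim.

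Let $\mathbf g_0$ be $-a\mathbf v_0$ plus the penalty subgradient computed with $P$ in place of $P_j$. For an exceptional $j$, the two penalty subgradients differ by at most $\kappa\zeta$, which equals $G$ or $L$. Therefore

$$\big(\mathbb E_j\|\mathbf g(\mathbf x;j)-\mathbf g_0\|^2\big)^{1/2}\le1.1\,\zeta/4+\kappa\zeta\sqrt{dm/N}\le\zeta.$$

The variance is at most this second moment. $\square$

### B.2 What the pooled loss reveals

Suppose the $m$ sampled indices are distinct, and let $I$ be their set. With $\mathbf s=\mathbf v_0+\rho\sum_{j\in I}\mathbf v_j$, the pooled loss is

$$F(\mathbf x)=-a\langle\mathbf s,\mathbf x\rangle+\frac1{2m}\sum_{j\in I}\psi\big(\operatorname{dist}(\mathbf x,\mathcal K_j)\big).$$

Define

$$\mathcal K^\circ=\{\mathbf x:\|\mathbf x\|\le1,\ \langle\mathbf c_I,\mathbf x\rangle\le\tau\},\qquad F^\circ(\mathbf x)=-a\langle\mathbf s,\mathbf x\rangle+\tfrac12\psi\big(\operatorname{dist}(\mathbf x,\mathcal K^\circ)\big).$$

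Let $P^\circ$ be the projection onto $\mathcal K^\circ$. Since $\mathcal K_j\subseteq\mathcal K^\circ$, we have $F^\circ\le F$ everywhere. Both $F^\circ$ and $P^\circ$ depend only on $(\mathbf s,\mathbf c_I)$.

Call the following vectors *hidden*:

$$\mathbf h_j=\mathbf v_j+\mathbf w_I-\rho\mathbf v_0\ \ (j\in I),\qquad\mathbf v_j\ \ (j\in[N]\setminus I),\qquad\mathbf w_S\ \ (S\ne I).$$

Given $I$, the cross-covariance of $\mathbf h_j$ with $\mathbf s$ is $(\rho-\rho)I_d/d=0$. Its cross-covariance with $\mathbf c_I$ is $(1-1)I_d/d=0$. The other hidden vectors do not occur in $\mathbf s$ or $\mathbf c_I$. By joint Gaussianity, the family of hidden vectors is independent of $(\mathbf s,\mathbf c_I)$.

Call a point $\mathbf x$ *uninformed* if $\|\mathbf x\|\le1$ and $|\langle\mathbf h,\mathbf x\rangle|\le\eta$ for every hidden $\mathbf h$.

**Lemma 4.** *On $\mathcal E$, if $P^\circ\mathbf x$ is uninformed, then $F=F^\circ$ in a neighborhood of $\mathbf x$.*

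*Proof.* Put $\mathbf p=P^\circ\mathbf x$, $t=\langle\mathbf v_0,\mathbf p\rangle\le1.1$, and $\omega=\rho t-\langle\mathbf w_I,\mathbf p\rangle$. For $j\in I$, the condition on $\mathbf h_j$ says that $|\langle\mathbf v_j,\mathbf p\rangle-\omega|\le\eta$. Since $\mathbf p\in\mathcal K^\circ$,

$$\tau\ge\langle\mathbf c_I,\mathbf p\rangle\ge(m+1)\omega-\rho t-m\eta.$$

Thus $(m+1)\omega\le\big(0.6(m+1)+0.51\big)\rho$. It follows that

$$(m-1)\max\{\omega,0\}\le\big(0.6(m-1)+0.51\big)\rho=\tau-0.09\rho.$$

For $S\ne I$, we have $|S\cap I|\le m-1$. Consequently,

$$\langle\mathbf c_S,\mathbf p\rangle\le(m-1)\max\{\omega,0\}+(m+1)\eta\le\tau-0.07\rho,\qquad\langle\mathbf w_S,\mathbf p\rangle\le\eta<2\eta.$$

So every constraint indexed by $S\ne I$ is strict at $\mathbf p$. By continuity, these constraints also hold at $P^\circ\mathbf x'$ for all $\mathbf x'$ near $\mathbf x$.

For $j\in I$, the set $\mathcal K_j$ omits the constraint $\langle\mathbf w_I,\cdot\rangle\le2\eta$. Its remaining constraints are those of $\mathcal K^\circ$. Hence $P^\circ\mathbf x'\in\mathcal K_j\subseteq\mathcal K^\circ$, and $\operatorname{dist}(\mathbf x',\mathcal K_j)=\operatorname{dist}(\mathbf x',\mathcal K^\circ)$. $\square$

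**Lemma 5.** *On $\mathcal E$, every uninformed point $\mathbf x$ has excess risk at least $a/10$.*

*Proof.* On $\mathcal E$, we have $\mathbf x^\circ\in\mathcal K$, because $(m+1)\eta\le\tau$. Also $m\rho\|\bar{\mathbf v}\|\le0.01$, by the choice of $N$. With $t=\langle\mathbf v_0,\mathbf x\rangle\le\|\mathbf v_0\|$, this gives

$$f(\mathbf x)-f(\mathbf x^*)\ge f(\mathbf x)-f(\mathbf x^\circ)\ge a\big(\|\mathbf v_0\|-t-0.02\big)+\frac1{2N}\sum_{j=1}^N\psi\big(\operatorname{dist}(\mathbf x,\mathcal K_j)\big).\tag{8}$$

If $t\le0.76$, the first term is at least $0.12a$, and we are done.

Suppose $t>0.76$. Consider

$$\mathbf q=\mathbf w_I+\frac1m\sum_{j\in I}\mathbf v_j=\frac1m\mathbf c_I+\Big(1+\frac1m\Big)\mathbf w_I=\rho\mathbf v_0+\frac1m\sum_{j\in I}\mathbf h_j.$$

The three expressions give, in order:

- $\|\mathbf q\|\le2.2$.
- $\langle\mathbf q,\cdot\rangle\le\tau/m+4\eta\le0.64\rho$ on $\mathcal K_j$, for every $j\notin I$.
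- $\langle\mathbf q,\mathbf x\rangle\ge\rho t-\eta\ge0.75\rho$.

Hence $\operatorname{dist}(\mathbf x,\mathcal K_j)\ge0.11\rho/2.2=\rho/20$ for all $j\notin I$. By (6), the penalty term in (8) is at least $(1-m/N)a\ge a/2$. The first term is at least $-0.02a$. $\square$

### B.3 Completing the proof

Set

$$\gamma=\frac{\eta^2}{8+4\rho^2},$$

and fix a pooled algorithm making at most $Q\le e^{\gamma d}$ calls.

**Step 1: run the algorithm on $F^\circ$.** The sampled indices are distinct except with probability at most $m^2/(2N)\le0.01$. Condition on their set $I$.

Associate a point $\mathbf x_k$ with the $k$th call. For Evaluate, it is the queried point. For Minimize and Sample, it is the returned point. Let $\widehat{\mathbf x}$ be the output.

The points $P^\circ\mathbf x_k$ and $\widehat{\mathbf x}$ lie in the unit ball. They depend only on $(\mathbf s,\mathbf c_I)$ and independent randomness, so they are independent of the hidden vectors. Each hidden vector is a centered Gaussian with covariance at most $(2+\rho^2)I_d/d$. For each such point $\mathbf x$ and each hidden $\mathbf h$,

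$$\Pr\big(|\langle\mathbf h,\mathbf x\rangle|>\eta\big)\le2e^{-2\gamma d}.$$

The same bound holds for the failure of each condition in $\mathcal E$. For the norm conditions, it follows from the chi-square inequality $\Pr(|\|\mathbf v\|^2-1|>z)\le2e^{-dz^2/8}$ with $z=0.19$, since $2\gamma\le1/20000$.

There are at most $2(Q+4)N^m$ conditions in total. Hence, except with probability

$$4(Q+4)N^me^{-2\gamma d}\le20N^me^{-\gamma d},\tag{9}$$

the event $\mathcal E$ holds and all the points $P^\circ\mathbf x_k$ and $\widehat{\mathbf x}$ are uninformed.

The quantities $1/\gamma$ and $N/d$ are bounded by polynomials in $m$ and $\kappa+1/\kappa$. Thus (9) is at most $0.09$ for all $d\ge d_0$, with $d_0$ polynomial in these quantities. Including distinctness, the resulting good event has probability at least $0.9$.

**Step 2: compare with the run on $F$.** Give both runs the same internal randomness. We show by induction that, on the good event, they receive the same answers. Suppose they agree before call $k$. They then make the same call, and Lemma 4 gives $F=F^\circ$ near $\mathbf x_k$.

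- *Evaluate.* The answer depends only on the function near $\mathbf x_k$.
- *Minimize.* We have $F+R\ge F^\circ+R$, with equality at $\mathbf x_k$. So the minimizers of $F+R$ form a subset of those of $F^\circ+R$, and this subset contains $\mathbf x_k$. Its lexicographically first element is therefore $\mathbf x_k$.
- *Sample.* Generate the answer for $F$ by rejection sampling. Draw proposals from the distribution proportional to $e^{-\beta F^\circ}d\pi$, and accept with probability $e^{-\beta(F-F^\circ)}\le1$. Use $\mathbf x_k$ as the first proposal. This produces the correct distribution, and on the good event the first proposal is accepted.

Thus the run on $F$ also outputs $\widehat{\mathbf x}$. By Lemma 5, its excess risk is at least $a/10$.

**Step 3: fix the problem.** We have shown that, with probability at least $0.9$, the event $\mathcal E$ holds and the excess risk is at least $a/10$. By averaging, some fixed realization of the vectors in $\mathcal E$ gives this excess risk with probability at least $0.9$ over the sample and the run. By Lemma 3, this realization satisfies all the assumptions. $\square$

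**Remark 2** (Light tails). The lower bound does not rely on heavy tails. Increase $N$ so that also $N\ge20dm\,e^{(1+\kappa)^2}$. The proof of Lemma 3 then gives $\|\mathbf g-\bar{\mathbf g}\|\le0.6\zeta$ outside a fraction $dm/N$ of the indices, and $\|\mathbf g-\bar{\mathbf g}\|\le(1+\kappa)\zeta$ always. Hence $\mathbb E\exp(\|\mathbf g-\bar{\mathbf g}\|^2/\zeta^2)\le2$. Since the dimension required by (9) depends on $N$ only through $\log N$, it remains polynomial.

## C Limitations and Future Work

Theorem 3 restricts how the data are accessed, not where they are stored. A single machine holding the raw samples can split them and run Algorithm 1. The theorem also does not cover a learner that is handed a formula for $F$, from which it might recover the individual losses.

The averaged form of Assumption 2 is essential to the separation. Under the pairwise bound used for FedProxLoD, each $f-\ell(\cdot;\xi)$ is $\zeta$-Lipschitz. Comparing $\mathbf p$ with $\mathbf y$ then gives $\mathbb Ef(\mathbf p)\le\mathbb E\ell(\mathbf p;\xi_1)+\zeta r$. By (3), regularized ERM already attains $\mathcal O(\zeta D/\sqrt m)$ in that case.

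Two questions remain open. We do not know whether Theorem 3 holds when all losses must share a minimizer. For fixed $n\ge2$, we have shown Theorem 1 to be tight only when its first term dominates.
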